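# Posterior Flows Whose Convex Credible Sets Are Exact Confidence Sets in Regular Multiparameter Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A transport-based posterior sampler comes with nested credible sets, the images of centered balls. Many maps sample the same posterior, and we use this freedom to make the sets exact confidence sets without changing the prior. Fix $d\ge2$ parameters, a smooth positive prior, and $\alpha\in(0,1/2)$.

In regular exponential families with a Cramér-type condition, for any compact parameter set and all large $n$, we construct a flow whose credible sets are strictly convex for every data set. Their coverage is exactly $\tau$ at every parameter in that set and every level $\tau\in[\alpha,1-\alpha]$. The same holds in smooth identifiable models with continuous i.i.d. data, under moment conditions and on a bounded convex parameter space, except that the procedure randomizes on an event of superpolynomially small probability. In both cases, typical sets lie within $o(n^{-1/2})$ of the Wald ellipsoids.

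For smooth, symmetric, light-tailed location models with small noise, and priors whose log-density has bounded derivatives, coverage is exact on all of $\mathbb R^d$. Under a proper prior, no flow achieves this at every level in $(0,1)$. The results concern population-level flows, not trained networks.

## 1 INTRODUCTION

A credible set promises a probability given the data, while a confidence set promises one given the parameter. Users of simulation-based inference would like both. However, even a perfect posterior sampler guarantees coverage only on average over the prior. Recalibration restores coverage at each parameter value (Carzon et al., 2025), but the resulting sets lose their stated posterior probability.

Consider a parameter $\theta\in\Theta\subset\mathbb R^d$, data $y$ with likelihood $p(y\mid\theta)$, and a prior $\pi$. Zhai, Jeong and Ročková (2025) transport the spherical uniform law to the posterior by a flow $G(y,\cdot)$, and report the image $C_\tau(y)$ of the ball of radius $\tau$. They observe that the map is not unique, and select one with the aim of recovering Monge–Kantorovich depth regions (Chernozhukov et al., 2017). They also liken the rank $\|G(y,\cdot)^{-1}(\theta)\|$ to a p-value. Their guarantees concern convergence to the posterior as the number of simulations grows.

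This work asks whether the map can be selected so that the rank really gives a p-value. That is, we seek sets with

$$\pi(C_\tau(y)\mid y)=\tau,\qquad P_\theta\{\theta\in C_\tau(Y)\}=\tau, \tag{1}$$

simultaneously in $y$, $\theta$ and $\tau$.

Matching the two probabilities is a classical problem. Most of the literature adjusts the prior, following Welch and Peers (1963). Severini (1993), Ghosh and Mukerjee (1995) and Sweeting (1999) keep the prior and adjust the set. Their methods cancel finitely many terms of an asymptotic expansion and leave a remainder. We remove the remainder while keeping the sets convex and nested. Table 1 compares these approaches, and Appendix B gives further references.

| Approach | Prior | Posterior probability | Coverage |
|---|---|---|---|
| Welch and Peers (1963), $d=1$ | chosen | exact | error $O(n^{-1})$ |
| Sweeting (1999), $d=1$ | given | matched asymptotically | error $O(n^{-2})$ |
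| Ghosh and Mukerjee (1995) | given | matched asymptotically | error $o(n^{-1})$ |
| Duanmu et al. (2020), compact $\Theta$ | chosen | exact | valid at one level |
| Carzon et al. (2025) | given | not preserved | exact with exact calibration |
| This paper, $d\ge2$, large $n$ | given | exact | exact for $\tau\in[\alpha,1-\alpha]$ |

*Table 1. Approaches to (1). Our models and parameter ranges are specified below.*

**Main Contributions**

1. **Exact recalibration.** Under the regularity conditions of Section 3.1, any small smooth coverage error in divergence form can be removed exactly. The correction preserves posterior probability, convexity and nesting (Theorem 1). Its constants do not depend on the dimension of the data.

2. **Exact matching for a given prior.** On compact parameter sets and for large $n$, we obtain (1) for all $\tau\in[\alpha,1-\alpha]$. Theorem 2 treats continuous exponential families without randomization. Theorem 3 treats general regular i.i.d. models, with randomization on a rare event.

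3. **The whole parameter space.** For a class of small-noise location models and proper priors, including normal errors with Student priors, we obtain (1) for every $\theta\in\mathbb R^d$ over the same range of levels. The correction has optimal order (Theorem 4). Levels near one must be excluded (Proposition 5).

## 2 METHODOLOGY

Let $S$ be the unit sphere, $|S|$ its area, and $d\omega$ its uniform probability measure. Put $I_0=[\alpha,1-\alpha]$ and $I=[\alpha/2,1-\alpha/2]$. Given a center $x=x(y)$, write $q(y,h)=\pi(x+h\mid y)$. We assume that the posterior density is smooth and positive on the open set $\Theta$.

### 2.1 From Nested Sets to a Posterior Flow

A *convex credible family* of class $C^k$ consists of sets

$$C_\tau(y)=\{x+t\omega:\omega\in S,\ 0\le t\le R(y,\omega,\tau)\},\qquad 0<\tau<1,$$

with the following properties. The function $R$ is $C^k$ in $(\omega,\tau)$ and $\partial_\tau R>0$. Each set has posterior probability $\tau$ and a positively curved boundary. The sets shrink to $x$ as $\tau\to0$ and exhaust $\Theta$ as $\tau\to1$.

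**Lemma 1.** *A convex credible family of class $C^4$ is generated by a flow. Precisely, there is a velocity $g_t(y,\cdot)$, of class $C^1$ away from one moving point, whose time-one map $G(y,\cdot)$ is a homeomorphism from the open unit ball onto $\Theta$. This map sends the spherical uniform law to the posterior and the closed ball of radius $\tau$ onto $C_\tau(y)$.*

*Proof.* Write $\theta=x+R(y,\omega,r)\omega$. The posterior density of $(r,\omega)$ is $\nu_r(\omega)=|S|\,q(y,R\omega)R^{d-1}\partial_rR$. The variable $r$ is uniform, so $\nu_r$ is a positive probability density on $S$.

Following Moser (1965), solve $\Delta_S\phi_r=1-\nu_r$. The flow $\Xi_t^r$ of $\nabla\phi_r/(1-t+t\nu_r)$ carries $d\omega$ to $\nu_r\,d\omega$ at time one. Set

$$G_t(y,r\omega)=tx+\{(1-t)r+tR(y,\omega_t,r)\}\,\omega_t,\qquad \omega_t=\Xi_t^r(\omega).$$

The map $(r,\omega)\mapsto(r,\omega_t)$ is a diffeomorphism, and the braces increase strictly in $r$ for fixed $\omega_t$. Hence $G_t$ is a homeomorphism onto its image and a diffeomorphism off the origin. Take $g_t=\partial_tG_t\circ G_t^{-1}$. ∎

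Combined with any invertible flow on the data space, this gives a block-triangular velocity in the sense of Zhai et al. (2025). It therefore suffices to construct the sets.

### 2.2 Moving the Boundary at Fixed Posterior Probability

We start from a *pilot* convex credible family $C^0_\tau$ with radial function $R_0$. It is defined on an open set $\mathcal U$ of data. A weight $0\le\chi(y)\le1$, supported in $\mathcal U$, marks the data used for the correction.

Displacements are measured in units of posterior mass. Define

$$H(y,\omega,t)=|S|\int_0^tq(y,t'\omega)\,t'^{\,d-1}\,dt',$$

and define $\mathcal R(y,\omega,\tau,v)$ by $H(\mathcal R)=H(R_0)+v$. For a small function $u(y,\omega,\tau)$, let $C^u_\tau$ have radial function $R_u=\mathcal R(\cdot,u)$. Its boundary points are $T^u_\omega=x+R_u\omega$.

The posterior probability of $C^u_\tau$ is $\tau+\int u\,d\omega$. The Bayesian constraint is thus the linear condition $\int u\,d\omega=0$.

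Let $m$ be the marginal density of $y$, and put $d\mu=\chi m\,dy\,d\omega\,d\omega'$. The prior-weighted change in coverage is

$$\Phi(u)(\theta,\tau)=\pi(\theta)\,E_\theta\big[\chi(Y)\big(1\{\theta\in C^u_\tau\}-1\{\theta\in C^0_\tau\}\big)\big].$$

By Bayes' formula, every test function $\psi$ satisfies

$$\int\psi\,\Phi(u)\,d\theta=\int\!\!\int_0^u\psi\big(x+\mathcal R(\cdot,v)\omega\big)\,dv\,d\mu. \tag{2}$$

### 2.3 Exchanging Mass Between Boundary Points

Posterior calibration gives $E[\chi\,\psi(x)(1\{\theta\in C^0_\tau\}-\tau)]=0$ under the joint law. When tested against $\psi$, the coverage error therefore involves only the increments $\psi(\theta)-\psi(x)$. It is a divergence, $\operatorname{div}(\pi j)/\pi$, and we call $j$ its *flux*.

Suppose we push a boundary outward at $\theta$ and pull it inward by the same mass at $\theta'$. Posterior probability is unchanged, while coverage moves from $\theta'$ to $\theta$. When $d\ge2$, pairs of boundary points with nonparallel normals have a smooth joint density. We use this density to cancel a prescribed flux.

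Let $\eta(\omega,\omega')\ge0$ be a smooth function of $|\omega-\omega'|$ with $\int\eta\,d\omega'=1$. Let $\zeta$ be a cutoff and $S_N$ a mollifier at scale $1/N$. These objects and the exponent $\lambda$ are fixed in Appendix C.2.

**Algorithm 1 (Exact recalibration).** Given a flux $j$ of size $\delta$, set $u_0=0$, $j_0=\zeta j$ and $N_i=\delta^{-(3/2)^i/\lambda}$. For $i=0,1,\dots$:

1. Let $\pi(\theta)\rho(\theta,\theta',\tau)$ be the density of $(T^{u_i}_\omega,T^{u_i}_{\omega'})$ under $\eta\mu$.
2. Put $\bar\rho=S_{N_i}\rho$, $\bar j=S_{N_i}j_i$, $Z=\int\bar\rho^2d\theta'$ and $W=\pi\bar j/Z$. Define
$$\kappa=\pi^{-1}\{\bar\rho\operatorname{div}_\theta W+2W\cdot\nabla_\theta\bar\rho\}.$$
3. Set $u_{i+1}=u_i-w$, where
$$w=\int\eta\,\{\kappa(T^{u_i}_\omega,T^{u_i}_{\omega'},\tau)-\kappa(T^{u_i}_{\omega'},T^{u_i}_\omega,\tau)\}\,d\omega'.$$
4. Set $j_{i+1}=\zeta(j_i-\bar j-j'-j'')$, with the remainders $j'$ and $j''$ defined in (6) and (7).

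Return $u=\lim u_i$.

**Remark 1.** Antisymmetry gives $\int w\,d\omega=0$, so every iterate is exactly credible. Only finite-dimensional functions are mollified. This is why the dimension of the data does not enter.

## 3 THEORETICAL GUARANTEE

### 3.1 Recalibration Guarantee

Let $D\subset\Theta$ be open, and let $D^r$ be its open $r$-neighborhood. Fix at most $K$ smooth vector fields $V_a$ on $\mathcal U$.

The norm $\|\cdot\|_r$ is the supremum of all iterated derivatives of order at most $r$. Derivatives in $y$ are taken along the $V_a$, those in $\omega$ along infinitesimal rotations, and the others are ordinary partial derivatives. Levels range over $I$. The functions $x,\chi,q,R_0$ are assumed to be $C^{M+1}$ in the usual sense.

**Assumption 1 (Smoothness).** We have $D^6\subset\Theta$. The norm $\|\cdot\|_M$ is at most $K$ for $\chi$, $V_ax$ and $R_0$ on $\mathcal U$, for $\log q$ on $\mathcal U\times\{|h|\le3\}$, and for $\nabla\log\pi$ on $D^6$.

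**Assumption 2 (Integration by parts).** For $\theta\in D^3$, put

$$A_\theta=\operatorname{supp}\chi\cap\{|x-\theta|\le3\},\qquad b_a=-\frac{\operatorname{div}_y\{p(\cdot\mid\theta)V_a\}}{p(\cdot\mid\theta)}.$$

On $A_\theta$, the $V$-derivatives of $b_a$ of order at most $M$ are bounded, and their $M$th absolute moments under $P_\theta$ are at most $K$. Moreover, $E_\theta[V_aF]=E_\theta[b_aF]$ for all $C^1$ functions $F$ supported in $A_\theta$ with $F$ and $V_aF$ bounded.

**Assumption 3 (Geometry).** On $\mathcal U$ we have $\sum_a(V_ax)(V_ax)^\top\succeq\mathrm{Id}/K$, $R_0\le1$ and $|V_aR_0|\le\delta_0$. The quantities $R_0$, $\partial_\tau R_0$ and the principal curvatures of $\partial C^0_\tau$ are at least $1/K$. On $D^3\times I$,

$$\partial_\tau E_\theta[\chi\,1\{\theta\in C^0_\tau\}]\ge1/K.$$

Informally, length is measured in units of the pilot's radius. Some perturbations of the data translate the pilot while barely changing its shape.

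**Theorem 1 (Exact recalibration).** *Let $d\ge2$, $k\ge2d+3$ and $M=15(k+1)+6d+2$. There are $\delta_0,C>0$, depending only on $d,k,\alpha,K$, with the following property.*

*Suppose that Assumptions 1–3 hold and $\|j\|_M\le\delta\le\delta_0$ on $D^1\times I$. Then Algorithm 1 converges to a function $u$ with $\|u\|_k\le C\delta$, which vanishes unless $x(y)\in D^4$ and $\tau\in I$. The sets $C^u_\tau$ form a convex credible family of class $C^k$, and*

$$\Phi(u)=-\operatorname{div}(\pi j)\quad\text{at every point of }D\times I_0.$$

### 3.2 Exact Coverage in Regular Models

Fix $d\ge2$, $\alpha\in(0,1/2)$, $k\ge2d+3$, a smooth positive prior density on $\Theta$, and a compact set $\Theta_0\subset\Theta$.

Given $n$ i.i.d. observations, let $\hat\theta$ be the maximum likelihood estimate and $\hat{\mathcal I}$ the observed information per observation. Let $z_\tau$ be the $\tau$-quantile of the chi-square law with $d$ degrees of freedom. The Wald ellipsoid is

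$$\mathcal E_\tau=\{\theta:n(\theta-\hat\theta)^\top\hat{\mathcal I}(\theta-\hat\theta)\le z_\tau\}.$$

It is the Monge–Kantorovich depth region of the normal approximation to the posterior, for a Gaussian reference law. Our target is

$$P_\theta\{\theta\in C_\tau(Y)\}=\tau\qquad\text{for all }\theta\in\Theta_0,\ \tau\in I_0. \tag{3}$$

**Theorem 2 (Exponential families).** *Consider a minimal exponential family with canonical statistic $T$ and open natural parameter space $\Theta$. Suppose that on each compact subset of $\Theta$, $|E_\theta e^{i\xi\cdot T}|\le C|\xi|^{-a}$ for some $C,a>0$.*

*For all large $n$ there is a nonrandomized convex credible family of class $C^k$ satisfying (3). It is defined for every value of the sample mean of $T$ in the interior of the convex support. Moreover, $\sqrt n\,d_H(C_\tau,\mathcal E_\tau)\to0$ uniformly over $\tau\in I_0$ and data with $\hat\theta\in\Theta_0$.*

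This includes the normal model with unknown mean and variance under any smooth positive prior. The next result needs no finite-dimensional sufficient statistic.

**Assumption 4 (Regular model).** The space $\Theta$ is bounded, open and convex. One observation has a positive smooth density $f(\theta,z)$ on $\Theta^+\times\mathcal Z$. Here $\Theta^+$ is an open neighborhood of $\bar\Theta$, and $\mathcal Z$ is a connected open subset of a Euclidean space.

On $\bar\Theta$, the model is identifiable and its Fisher information $\mathcal I$ is positive definite. Every $C^r$ norm of $\log f(\cdot,Z)$ on a compact subset of $\Theta^+$ has finite moments of all orders under $P_\theta$, uniformly in $\theta\in\bar\Theta$.

**Theorem 3 (Regular models).** *Under Assumption 4, for all large $n$ there is a procedure, using auxiliary uniform variables, with the following properties.*

1. *For all data and all values of the auxiliary variables, its sets are nested and have posterior probability $\tau$.*
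2. *It satisfies (3).*
3. *There is a set of data $\mathcal G_n$ with $\sup_{\theta\in\Theta_0}P_\theta(\mathcal G_n^c)=O(n^{-r})$ for every $r$. On $\mathcal G_n$ the procedure is nonrandomized and returns a convex credible family of class $C^k$. Moreover, $\sqrt n\,d_H(C_\tau,\mathcal E_\tau)\to0$ uniformly on $\mathcal G_n\times I_0$.*

*If the norms in Assumption 4 have uniformly bounded exponential moments, then $O(n^{-r})$ improves to $O(e^{-cn})$.*

Student and logistic location–scale models satisfy these conditions on bounded convex parameter sets with scale bounded away from zero.

By Lemma 1, the convex families above are generated by flows that sample the posterior exactly. In Theorem 2, for example, $1-\|G(Y,\cdot)^{-1}(\theta)\|$ is an exact p-value for each $\theta\in\Theta_0$, at every test size in $I_0$.

### 3.3 Inference on the Whole Parameter Space

On a compact set, coverage can be borrowed from parameters outside it. On the whole space this is impossible, because average coverage is fixed. Exact matching can nevertheless hold.

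**Theorem 4 (Global exactness).** *Let $Y=\theta+\sigma\xi$ in $\mathbb R^d$, with $d\ge2$. Suppose that $\xi$ has a smooth, positive, even density $f$ with an exponential moment. Let $\pi$ be a probability density such that each derivative of $\log\pi$ of order at least one is bounded. Let $r_\tau$ be the $\tau$-quantile of $|\xi|$, and fix $\alpha$ and $k$ as above.*

*For all small $\sigma$, there is a nonrandomized convex credible family of class $C^k$ satisfying (1) for all $y,\theta\in\mathbb R^d$ and all $\tau\in I_0$. It obeys*

$$\sup_{y,\ \tau\in I_0}d_H\big(C_\tau(y),B(y,\sigma r_\tau)\big)\le C\sigma^2.$$

*Conversely, for fixed $\tau$ and small $\sigma$, any convex sets satisfying (1) for all $y$ and $\theta$ have $\sup_y d_H(C_\tau(y),B(y,\sigma r_\tau))\ge c\sigma^2$.*

**Proposition 5 (Extreme levels).** *In any model with a proper prior on an open set $\Theta$, let $G(y,\cdot)$ be a jointly measurable family of homeomorphisms from the open unit ball onto $\Theta$. Suppose each sends the spherical uniform law to the posterior. Then the associated credible sets satisfy*

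$$\lim_{\beta\to0}\ \beta^{-1}\sup_{\theta\in\Theta}P_\theta\{\theta\notin C_{1-\beta}(Y)\}=\infty.$$

Thus the rank of such a flow, Brenier or otherwise, cannot give a valid p-value at all sizes on the whole parameter space.

## 4 CONCLUDING REMARKS

In the models above, the choice of transport map is enough to reconcile posterior probability with frequentist coverage exactly. The prior stays fixed, and the change to the usual sets is asymptotically negligible.

Several limitations remain:

- Algorithm 1 uses population quantities, and we prove no guarantee for a version trained on finitely many simulations.
- The threshold on $n$ or $\sigma$ depends on the model, prior, parameter range and $\alpha$. It is not explicit.
- The construction needs $d\ge2$ and continuous data, and it gives joint rather than marginal credible sets.
- Priors with Gaussian tails are covered only on compact parameter sets.

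We do not know whether the rare randomization in Theorem 3 can be removed while keeping every set convex.

# Supplementary Materials

## A MATHEMATICAL NOTATION

We write $d_H$ for Hausdorff distance and $B(x,r)$ for a closed ball. The spherical uniform law is the law of $r\omega$, with $r$ uniform on $(0,1)$ and $\omega$ independent and uniform on $S$.

A function $f$ has *size $A$ at frequency $N\ge1$, to order $r_0$*, if $\|f\|_r\le AN^r$ for all $r\le r_0$. At a fixed frequency, the product and chain rules give two facts:

- Sizes multiply under products, up to a constant.
- If $g$ has size $A$ and the first derivatives of $\Psi$ have size $C$, then $g\circ\Psi$ has size $C'A$.

For a map $\Psi(y,\omega,\omega',\tau)$ into $\mathbb R^d$ or $\mathbb R^{2d}$, let $\mathsf P_\Psi f$ be the density of $\Psi_\sharp(f\mu)$ divided by $\pi(\theta)$. Here $\theta$ is the first $d$-dimensional block.

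## B RELATED WORKS

**Choosing the prior.** Lindley (1958) showed that exact agreement of one-sided scalar statements essentially requires a location model; see also Fraser (2011). Datta and Mukerjee (2004) survey asymptotic matching. Müller and Norets (2016) and Duanmu et al. (2020) construct priors with finite-sample validity at a specified level.

**Choosing the set.** The idea of perturbing a credible set to improve coverage under a given prior goes back to Severini (1993). Ghosh and Mukerjee (1995) is the closest multiparameter predecessor. Romanovskii and Sudakov (1965) construct measurable partitions independent of two given variables, without control of shape or size.

**Techniques.** Algorithm 1 is a Newton scheme with smoothing, in the manner of Nash (1956) and Moser (1961). Lemma 2 uses the integration-by-parts method of Malliavin (1978). The new ingredient is the exchange kernel $\kappa$, which inverts the linearized coverage map while preserving every posterior probability.

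## C PROOF OF THEORY IN SECTION 3

In C.1 and C.2, constants depend only on $d,k,\alpha,K$. The symbol $X$ ranges over the $V_a$ and the infinitesimal rotations of $\omega$ and $\omega'$.

### C.1 Densities of Boundary Points

**Lemma 2.** *Grant Assumptions 1 and 2, and let $2d+1\le r_0\le M-1$. Let $\Psi$ take values in $\mathbb R^e$, $e\in\{d,2d\}$, with each block within distance $2$ of $x$. Suppose that, at frequency $N$ and to order $r_0$, the first derivatives of $\Psi$ have size $C$ and $f$ has size $A$. Suppose also that*

$$\Gamma:=\sum_X(X\Psi)(X\Psi)^\top\succeq c\,\mathrm{Id}\quad\text{on }\operatorname{supp}f.$$

*Then, for $\theta\in D^3$ and $\tau\in I$,*

$$\|\mathsf P_\Psi f\|_r\le C'AN^{r+2d}\qquad(r\le r_0-2d-1).$$

*Proof.* Fix a point of $\mathbb R^e$ with first block $\theta_0\in D^3$. Take a cutoff $\varphi$ equal to one near this point and supported in the open unit ball around it. Where $\varphi(\Psi)\ne0$, we have $|x-\theta_0|<3$ and

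$$m(y)=\pi(\theta_0)\,p(y\mid\theta_0)/q(y,\theta_0-x). \tag{4}$$

The localized image measure therefore has Fourier transform

$$\pi(\theta_0)\,\mathbb E[e^{i\xi\cdot\Psi}F],\qquad F=\chi f\varphi(\Psi)/q(y,\theta_0-x).$$

Here $Y\sim P_{\theta_0}$, the directions are uniform, and $F$ has size $CA$.

The fields $W_l=\sum_X(\Gamma^{-1}X\Psi)_lX$ have coefficients of size $C$, and $W_l\Psi$ is the $l$th unit vector. Integrating by parts along $W_l$ gains a factor $\xi_l^{-1}$, at the cost of one derivative or one factor $b_a$. Repeating this and applying Hölder's inequality gives

$$|\mathbb E[e^{i\xi\cdot\Psi}F]|\le CA(1+|\xi|/N)^{-r_0}.$$

Taking $l$ derivatives in $\tau$ produces terms $\xi^\beta\,\mathbb E[e^{i\xi\cdot\Psi}F_\beta]$ with $|\beta|\le l$. Each $F_\beta$ has size $CAN^{l-|\beta|}$ to order $r_0-l+|\beta|$. These terms are thus at most $CAN^l(1+|\xi|/N)^{l-r_0}$.

Multiply by $|\xi|^{r-l}$ and integrate. Since $r_0-r>e$, the result is at most $CAN^{r+e}$. Fourier inversion completes the proof, because $\pi(\theta_0)/\pi(\theta)$ has bounded derivatives near $\theta_0$. ∎

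### C.2 Proof of Theorem 1

**Step 1: Small perturbations.** The implicit function theorem shows that $\mathcal R$ and $\mathcal R_v=1/(|S|q\mathcal R^{d-1})$ have $M$ bounded derivatives for $|v|\le c$.

Suppose $\|u\|_k\le c$, with $c$ and $\delta_0$ small. Then $1/(2K)\le R_u\le2$, and $\partial_\tau R_u$ and the curvatures are at least $1/(2K)$. Also $|V_aR_u|\le\delta_0+C\|u\|_1$. The fields $V_a$ alone therefore make $T^u_\omega$ nondegenerate in the sense of Lemma 2.

The outer normal $\mathbf n_\omega$ is a uniformly bi-Lipschitz function of $\omega$. Choose $\eta$ supported on $c_0\le|\omega-\omega'|\le2c_0$, with $c_0$ so small that the angle between $\mathbf n_\omega$ and $\mathbf n_{\omega'}$ lies in $[c,\pi/2]$. This step requires $d\ge2$.

The pair $(T^u_\omega,T^u_{\omega'})$ is nondegenerate on $\operatorname{supp}\eta$. To see this, test it against a covector $(\xi,\xi')$. Rotations control the components of $\xi$ and $\xi'$ orthogonal to $\mathbf n_\omega$ and $\mathbf n_{\omega'}$, respectively. The $V_a$ control $\xi+\xi'$, up to an error $C\max_a|V_aR_u|(|\xi|+|\xi'|)$. Since the normals are uniformly nonparallel, these quantities control $|\xi|+|\xi'|$.

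Coverage is continuous in $\theta$. Indeed,

$$\pi(\theta)E_\theta[\chi1\{\theta\in C^u_\tau\}]=\int\chi m\,q(y,\theta-x)1\{\theta\in C^u_\tau\}\,dy,$$

so dominated convergence applies once $\{y:\theta\in\partial C^u_\tau(y)\}$ is shown to be null. At a point of this set, write $\theta=x+R_u\omega$. A bounded combination of the $V_a$ moves $x$ with velocity $-\omega$. Along it, $|\theta-x|-R_u$ has positive derivative. The set is therefore covered by finitely many sets, each meeting the integral curves of some $V_a$ in countably many points. It is null by Fubini's theorem.

**Step 2: The pair density is bounded below in mass.** Lemma 2 at frequency one, to order $k-1$, gives $\|\rho\|_1\le C$ for $\rho=\mathsf P_{(T^u_\omega,T^u_{\omega'})}\eta$. By (2),

$$\Phi(u)/\pi=\int_0^1\mathsf P_{T^{tu}_\omega}u\,dt,$$

so also $\|\Phi(u)/\pi\|_1\le C\|u\|_k$. Assumption 3 then yields

$$\frac1{2K}\le\partial_\tau E_\theta[\chi1\{\theta\in C^u_\tau\}]=\mathsf P_{T^u_\omega}\big(\partial_\tau\{H(R_0)+u\}\big)\le C\int\rho\,d\theta'.$$

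Set $\lambda=3(k+1)$ and $s=5\lambda+4d$, so that $M=s+2d+2$. Let $S_N$ be convolution in all Euclidean variables at scale $1/N$. Its kernel is smooth, is supported in the unit ball, has integral one, and has vanishing moments of orders $1,\dots,s$. Thus

$$\|S_Nf\|_r\le C\min(\|f\|_r,N^r\|f\|_0),\qquad\|f-S_Nf\|_0\le CN^{-r}\|f\|_r\quad(r\le s).$$

Choose $0\le\zeta\le1$ with bounded derivatives, equal to one on $D\times I_0$ and supported in $D^1\times[3\alpha/4,1-3\alpha/4]$. For large $N$, the function $\bar j$ is supported in $D^2\times[5\alpha/8,1-5\alpha/8]$.

On this set $\|\rho-\bar\rho\|_0\le C/N$, and $\bar\rho$ vanishes for $|\theta-\theta'|>5$. Cauchy–Schwarz gives $Z\ge c$. Hence $\kappa$ is well defined, and $w$ vanishes unless $x\in D^4$ and $\tau\in[5\alpha/8,1-5\alpha/8]$.

**Step 3: One correction.** The definition of $\kappa$ gives $\pi\bar\rho\kappa=\operatorname{div}_\theta(W\bar\rho^2)$. Consequently,

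$$\int\pi\bar\rho\kappa\,d\theta'=\operatorname{div}(\pi\bar j),\qquad\int\pi\bar\rho\kappa\,d\theta=0. \tag{5}$$

Take $\psi\in C_c^\infty(D)$. By the symmetry of $\eta$,

$$\int w\,\psi(T^u_\omega)\,d\mu=\iint\pi\rho\kappa\,\{\psi(\theta)-\psi(\theta')\}\,d\theta\,d\theta'.$$

Split $\rho=\bar\rho+(\rho-\bar\rho)$. By (5), the first part contributes $\int\psi\operatorname{div}(\pi\bar j)$. Integrating $\nabla\psi$ along the segment from $\theta$ to $\theta'$ shows that the second contributes $\int\psi\operatorname{div}(\pi j')$, where

$$\pi(z)j'(z)=\int\!\!\int_0^1v\,\{\pi\kappa(\rho-\bar\rho)\}\big(z-tv,\ z+(1-t)v\big)\,dt\,dv. \tag{6}$$

Now apply Taylor's formula to the upper limit of integration in (2). Its remainder is a divergence, with flux

$$j''=\int_0^1(1-t)\,\mathsf P_{T^{u-tw}_\omega}\big(w^2\,\mathcal R_v(\cdot,u-tw)\,\omega\big)\,dt. \tag{7}$$

We obtain, in distributions on $D$,

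$$\Phi(u-w)=\Phi(u)-\operatorname{div}\{\pi(\bar j+j'+j'')\}.$$

Since $\zeta=1$ on $D\times I_0$, the iteration preserves the identity

$$\Phi(u_i)+\operatorname{div}(\pi j)=\operatorname{div}(\pi j_i)\quad\text{on }D\times I_0. \tag{8}$$

**Step 4: Induction.** Put $N_{-1}=N_0^{2/3}$. We prove that $\|u_i\|_k\le C\delta$ and

$$\|u_i\|_r\le N_{i-1}^{r-1}\ \ (1\le r\le M),\qquad\|j_i\|_0\le N_i^{-\lambda},\qquad\|j_i\|_s\le N_{i-1}^{s+2d}. \tag{9}$$

These bounds hold for $i=0$. Assume them at stage $i$, and write $N=N_i$, so that $N_{i-1}=N^{2/3}$. The constants below use only (9) and $\|u_i\|_k\le c$, so they do not accumulate.

Lemma 2 at frequency $N_{i-1}$ gives $\|\rho\|_r\le CN_{i-1}^{r+2d}$ for $r\le s$. Therefore

$$\|\rho-\bar\rho\|_0+\|j_i-\bar j\|_0\le CN^{2(s+2d)/3-s}=CN^{-5\lambda/3}. \tag{10}$$

At frequency $N$, the functions $\bar\rho$ and $1/Z$ have size $C$, while $\bar j$ has size $CN^{-\lambda}$. Thus $\kappa$, and then $w$, have size $CN^{1-\lambda}$ to order $M$.

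For $i\ge1$ it follows that

$$\|w\|_k\le CN^{k+1-\lambda}=CN_{i-1}^{-\lambda}=C\delta^{(3/2)^{i-1}}.$$

For $i=0$, Lemma 2 at frequency one gives $\|\bar\rho\|_{k+1}\le C$. Also $\|\bar j\|_{k+1}\le C\delta$, and hence $\|w\|_k\le C\delta$. Summing gives $\|u_{i+1}\|_k\le C\delta\le c$.

For $2\le r\le M$, small $\delta$ ensures

$$\|u_{i+1}\|_r\le N_{i-1}^{r-1}+CN^{r+1-\lambda}\le N^{r-1}.$$

The case $r=1$ follows from the bound on $\|u_{i+1}\|_k$. The same estimates hold for $u_i-tw$ with $0\le t\le1$.

On $D^1\times I$, formula (6) and the bounds on $\rho$ give

$$\|j'\|_0\le CN^{1-8\lambda/3},\qquad\|j'\|_s\le CN^{s+2d+1-\lambda}.$$

Applying Lemma 2 to (7) gives

$$\|j''\|_r\le CN^{r+2d+2-2\lambda}\qquad(r\le s).$$

Because $\lambda\ge6d+12$, these estimates and (10) imply, for small $\delta$,

$$\|j_{i+1}\|_0\le N^{-3\lambda/2}=N_{i+1}^{-\lambda},\qquad\|j_{i+1}\|_s\le C(N_{i-1}^{s+2d}+N^s)\le N^{s+2d}.$$

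This closes the induction.

**Step 5: The limit.** The $u_i$ converge in $\|\cdot\|_k$, and $j_i\to0$ uniformly. Using (2), pass to the limit in (8). The desired identity holds in distributions for every $\tau\in I_0$. It holds at every $\theta\in D$ by the continuity proved in Step 1.

Finally, $\int u\,d\omega=0$, so Step 1 shows that $C^u$ is a convex credible family. ∎

### C.3 Proof of Theorems 2 and 3

Choose a bounded open set $D_0\supset\Theta_0$ and compact sets $\Theta_1,\Theta_2\subset\Theta$ with $\bar D_0\subset\operatorname{int}\Theta_1$ and $\Theta_1\subset\operatorname{int}\Theta_2$. Let $L_y$ be the average log-likelihood.

We apply Theorem 1 in the coordinate $\sqrt n\,\theta$, with $x=\sqrt n\,\hat\theta$ and $D=\sqrt nD_0$. A further constant rescaling, which we suppress, makes $R_0\le1$. All estimates below hold to any fixed order of differentiation. In particular, we may use Lemma 2 with a larger $M$ and a slightly larger $D_0$.

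**Step 1: The data fields in Theorem 3.** As $v$ ranges over smooth compactly supported fields on $\mathcal Z$, the vectors

$$E_\theta[(v\cdot\nabla_z)\nabla_\theta\log f(\theta,Z)]$$

span $\mathbb R^d$. Otherwise some directional score would be constant on the connected set $\mathcal Z$. It would then be zero, contradicting $\mathcal I(\theta)\succ0$. By compactness, finitely many fields $v_a$ suffice uniformly on $\Theta_2$. Set

$$V_a=n^{-1/2}\sum_{i=1}^n v_a(z_i)\cdot\nabla_{z_i}.$$

This field is complete, and $b_a$ is $n^{-1/2}$ times a sum of bounded centered i.i.d. variables. The $V$-derivatives of $b_a$ are uniformly bounded. Assumption 2 follows.

Regard

$$t(z)=\big(\log f(\cdot,z),\ (v_a\cdot\nabla_z\log f(\cdot,z))_a\big)$$

as an element of a Sobolev Hilbert space of high order, on a smooth bounded neighborhood of $\bar\Theta$. Write $\bar t$ for its sample mean and $t_\theta=E_\theta t$. The map $\theta\mapsto t_\theta$ is continuous by uniform integrability. Every $V$-derivative of $\bar t$ of positive order is $O(n^{-1/2})$, since the $v_a$ have compact support.

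Cover $\{t_\theta:\theta\in\Theta_1\}$ by finitely many balls of radius $\epsilon/2$ around points $t_{\theta_l}$, with $\theta_l\in\Theta_1$. Take a smooth $\varphi$ with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$. Define

$$\chi=1-\prod_l\{1-\varphi(\|\bar t-t_{\theta_l}\|^2/\epsilon^2)\},\qquad\mathcal U=\{\min_l\|\bar t-t_{\theta_l}\|<2\epsilon\}.$$

The $V$-derivatives of $\chi$ are bounded.

Means of centered i.i.d. Hilbert-valued variables with finite moments satisfy $E\|\cdot\|^{2r}=O(n^{-r})$, by the Marcinkiewicz–Zygmund inequality. With an exponential moment, their fixed deviations have probability $O(e^{-cn})$ (Yurinskii, 1976). Hence $P_\theta(\chi<1)$ obeys the bounds claimed in Theorem 3, uniformly on $\Theta_1$.

For small $\epsilon$, identifiability and positive Fisher information give a unique maximizer $\hat\theta\in\Theta_2$ on $\mathcal U$, with $\hat{\mathcal I}\succeq c\,\mathrm{Id}$. They also give

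$$L_y(\theta)-L_y(\hat\theta)\le-c\min(|\theta-\hat\theta|^2,|\theta-\hat\theta|)\qquad(\theta\in\Theta). \tag{11}$$

Differentiating the score equation yields

$$V_ax=\hat{\mathcal I}^{-1}\,\frac1n\sum_i(v_a\cdot\nabla_z)\nabla_\theta\log f(\hat\theta,z_i).$$

These vectors span uniformly and have bounded $V$-derivatives.

Fix a smooth convex function $\beta$ on $\Theta$ that tends to infinity at the boundary. As the pilot, take the sublevel sets of

$$\tfrac n2(\theta-\hat\theta)^\top\hat{\mathcal I}(\theta-\hat\theta)+\beta(\theta)-\nabla\beta(\hat\theta)\cdot\theta,$$

indexed by their posterior probability. They form a convex credible family.

**Step 2: The data fields in Theorem 2.** Let $y$ be the sample mean of $T$, so that $L_y(\theta)=\theta\cdot y-\Lambda(\theta)$. Take $V_a=n^{-1/2}\partial_{y_a}$ and $\mathcal U=\{\hat\theta\in\operatorname{int}\Theta_2\}$. Let $\chi$ be a smooth function of $\hat\theta$, supported in $\operatorname{int}\Theta_2$ and equal to one near $\Theta_1$.

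Chernoff's bound gives $P_\theta(\chi<1)=O(e^{-cn})$ on $\Theta_1$. Concavity gives (11), and the vectors $V_ax$ are the columns of $\hat{\mathcal I}^{-1}$.

The decay of the characteristic function keeps its modulus uniformly below one outside any neighborhood of zero. Fourier inversion and dominated convergence then show that the density of $\sqrt n(y-\nabla\Lambda(\theta))$ converges to a nondegenerate normal density. The convergence holds in each fixed $C^r$, uniformly on $\Theta_1$. Since $A_\theta$ is compact and has bounded diameter in these coordinates, Assumption 2 follows.

For every $y$, take the superlevel sets of $L_y$ as the pilot, indexed by posterior probability. They form a convex credible family, because the exponential family is minimal and its parameter space is open.

We will need the following fact for large $n$:

$$\hat\theta\notin\Theta_1\quad\Longrightarrow\quad C^0_{1-\alpha}(y)\cap D_0=\varnothing. \tag{12}$$

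Fix $\theta\in D_0$, and choose $a>0$ with $2a<\operatorname{dist}(D_0,\Theta_1^c)$. Let $\theta'$ lie at distance $a$ from $\theta$ on the segment to $\hat\theta$. Along this segment $L_y$ is increasing, and it is uniformly concave on the first $2a$ units. Thus $L_y(\theta')\ge L_y(\theta)+c$.

On a small half-ball around $\theta'$, chosen on the side of $\nabla L_y(\theta')$, we still have $L_y\ge L_y(\theta)+c/2$. The radius of this half-ball does not depend on $y$. It follows that $\{L_y\le L_y(\theta)\}$ has posterior probability $O(e^{-cn/2})$, proving (12).

**Step 3: Laplace estimates.** In both settings, $L_y$ has bounded derivatives near $\Theta_2$. Its $V$-derivatives of positive order are $O(n^{-1/2})$ in the same norms. They are also $O(n^{-1/2}(1+|\theta|))$ throughout $\Theta$.

Split the posterior normalizing integral with a smooth cutoff at a small fixed distance from $\hat\theta$. On the inner part, use $h=\sqrt n(\theta-\hat\theta)$. The log-integrand, normalized to vanish at $h=0$, is

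$$\int_0^1(1-t)\,h^\top\nabla^2L_y(\hat\theta+th/\sqrt n)\,h\,dt+\log\frac{\pi(\hat\theta+h/\sqrt n)}{\pi(\hat\theta)}.$$

It is at most $C-c|h|^2$. Together with its derivatives, it differs from $-h^\top\hat{\mathcal I}h/2$ by $O(n^{-1/2}(1+|h|^3))$.

On the outer part, keep $\theta$ as the integration variable. By (11), this part and its $V$-derivatives are exponentially small, even with polynomial weights.

Consequently, on bounded sets of $h$, the function $\log q$ is within $O(n^{-1/2})$ of the $N(0,\hat{\mathcal I}^{-1})$ log-density in each required norm. The implicit function theorem gives

$$\big\|R_0-(z_\tau/\omega^\top\hat{\mathcal I}\omega)^{1/2}\big\|_r=O(n^{-1/2}). \tag{13}$$

Since $V_a\hat{\mathcal I}=O(n^{-1/2})$, Assumptions 1–3 now hold with a fixed $K$, except for the final inequality in Assumption 3. We also obtain, with all required $\tau$-derivatives,

$$\int h\,\big(1\{x+h\in C^0_\tau\}-\tau\big)\,q(y,h)\,dh=O(n^{-1/2}). \tag{14}$$

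Indeed, this integral vanishes for a centered normal density and a centered ellipsoid.

**Step 4: The flux tends to zero.** Work in the rescaled coordinates, and put

$$e(\theta,\tau)=E_\theta[\chi(1\{\theta\in C^0_\tau\}-\tau)].$$

Polar coordinates give

$$E_\theta[\chi1\{\theta\in C^0_\tau\}]=\int_0^1\mathsf P_{x+tR_0\omega}\big(|S|t^{d-1}R_0^d\,q(y,tR_0\omega)\big)\,dt.$$

By Lemma 2, this function has bounded derivatives of every required order.

The derivatives of $E_\theta(1-\chi)$ have the form $E_\theta[(1-\chi)\,\partial^\beta_\theta p/p]$. By Cauchy–Schwarz and the moment conditions, they decay faster than any power of $n$. Hence $e$ has bounded derivatives as well.

Before rescaling, take any sequence of true parameters $\theta_n\to\theta$ in $\Theta_1$. The score expansion and the Lindeberg theorem give $\sqrt n(\hat\theta-\theta_n)\Rightarrow N(0,\mathcal I(\theta)^{-1})$. Also $\hat{\mathcal I}\to\mathcal I(\theta)$ in probability. Thus (13) implies $e\to0$ uniformly.

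Interpolation now gives $\|e\|_M\to0$ on a $c\sqrt n$-neighborhood of $D$. In particular, the $\tau$-derivative in Assumption 3 tends to one, so that assumption holds.

Let $\varphi_\ell$ be a standard mollifier of radius $\ell$, where $1\le\ell=o(\sqrt n)$. Then

$$\pi e-\varphi_\ell*(\pi e)=\operatorname{div}(\pi j^{(1)}),\qquad \pi j^{(1)}(z)=\int\!\!\int_0^1\varphi_\ell(v)\,v\,(\pi e)(z-tv)\,dt\,dv.$$

This gives $\|j^{(1)}\|_M\le C\ell\|e\|_M$ on $D^1\times I$.

Next use the joint law of $(\theta,Y)$, with $h=\theta-x$. Posterior calibration allows us to subtract $\varphi_\ell(z-x)$ from $\varphi_\ell(z-\theta)$ inside the expectation. Hence $\varphi_\ell*(\pi e)=\operatorname{div}(\pi j^{(2)})$, where

$$\pi j^{(2)}(z)=-E\Big[\chi\,(1\{\theta\in C^0_\tau\}-\tau)\,h\int_0^1\varphi_\ell(z-x-th)\,dt\Big].$$

The rescaled prior is of order $n^{-d/2}$ on the sets under consideration. Covering by unit balls and using (4) gives, for every $z$,

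$$\int\chi m\,1\{|x-z|\le\ell\}\,dy\le Cn^{-d/2}\ell^d. \tag{15}$$

Replace $\varphi_\ell(z-x-th)$ by $\varphi_\ell(z-x)$. By (14) and (15), the resulting contribution to $j^{(2)}$ is $O(n^{-1/2})$.

The replacement error is $O(1/\ell)$. This follows from $|\nabla\varphi_\ell|\le C\ell^{-d-1}$, bound (15), and the envelope $q\le Ce^{-c|h|^2}$ on the inner region. The outer region contributes an exponentially small amount.

The same bounds hold after differentiation. Derivatives in $z$ fall on $\varphi_\ell$ or $1/\pi$. Derivatives in $\tau$ give smooth boundary integrals in polar coordinates, or act on the factor $\tau$.

Let $\ell\to\infty$ so slowly that $\ell\|e\|_M\to0$. Then $j=j^{(1)}+j^{(2)}$ satisfies

$$\pi e=\operatorname{div}(\pi j),\qquad\|j\|_M\to0. \tag{16}$$

**Step 5: Conclusion for Theorem 3.** Apply Theorem 1 to (16). We obtain

$$E_\theta[\chi1\{\theta\in C^u_\tau\}]=\tau E_\theta\chi\quad\text{on }D\times I_0.$$

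Report $C^u$ with probability $\chi(y)$. Otherwise report

$$\{\theta:(F_y(\theta_1)+U)\bmod1\le\tau\},$$

where $F_y$ is the posterior distribution function of the first coordinate and $U$ is an independent uniform variable.

For each $y$ and $U$, these fallback sets are nested and have posterior probability $\tau$. For each $y$ and $\theta$, they contain $\theta$ with probability $\tau$ over $U$. Total coverage is therefore exactly $\tau$.

Take $\mathcal G_n=\{\chi=1\}$. The Hausdorff bound follows from (13) and $\|u\|_k\to0$.

**Step 6: Conclusion for Theorem 2.** By (12), the pilot's coverage error on $D\times I_0$ is $e-\tau E_\theta(1-\chi)$. The second term is exponentially small with its derivatives.

Multiply that term by $\pi$ and by a cutoff equal to one on $D^1$, then integrate along the first coordinate. This supplies an exponentially small flux. Add it to the flux in (16), and apply Theorem 1.

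The correction vanishes wherever $\chi<1$, so it extends by zero to all data. The resulting family is nonrandomized and satisfies (3). The Hausdorff bound follows as before. ∎

### C.4 Proof of Theorem 4

Rescale by $\sigma^{-1}$, and by a constant to make $R_0\le1$. Take $D=\mathcal U=\mathbb R^d$, $\chi=1$, $x=y$ and $V_a=\partial_{y_a}$. The pilot consists of the credible balls centered at $y$.

The function $\pi(y+h)/\pi(y)-1$ and each of its derivatives are

$$O\big(\sigma(1+|h|)e^{C\sigma|h|}\big),$$

uniformly in $y$. The exponential moment of $f$ therefore gives $\|\log q-\log f\|_r=O(\sigma)$ on bounded sets of $h$. It follows that $\|R_0-r_\tau\|_r=O(\sigma)$. Assumption 2 holds because $\log f$ is smooth on bounded sets.

Posterior calibration gives

$$E[\psi(\theta)(1\{\theta\in C^0_\tau\}-\tau)]=E[\{\psi(\theta)-\psi(Y)\}(1\{\theta\in C^0_\tau\}-\tau)].$$

Integrating $\nabla\psi$ along the segment from $Y$ to $\theta$ identifies the flux of the coverage error:

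$$j(z,\tau)=-\int_0^1\!\!\int hf(h)\,\frac{\pi(z+(1-t)h)}{\pi(z)}\big(1\{|h|\le R_0(z-th,\tau)\}-\tau\big)\,dh\,dt.$$

The region in the indicator has radial function $r_\tau+O(\sigma)$ in each norm, by the implicit function theorem. If the prior ratio is replaced by one and $R_0$ by $r_\tau$, the integrand is odd and its integral vanishes.

Thus $\|j\|_M=O(\sigma)$, and the $\tau$-derivative of the pilot's coverage is $1+O(\sigma)$. Theorem 1 applies and gives $\|u\|_k=O(\sigma)$. Returning to the original units proves the upper bound.

For the converse, work in the original units. Suppose convex sets satisfy (1) and are within $\sigma\epsilon$ of $B(y,\sigma r_\tau)$ for every $y$. We may assume $\epsilon\le r_\tau/2$. By convexity, their symmetric difference with that ball lies in a shell of width $2\sigma\epsilon$.

For $\psi\in C_c^\infty(\mathbb R^d)$, the two identities in (1) imply

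$$E[\{\psi(\theta)-\psi(Y)\}(1\{\theta\in C_\tau(Y)\}-\tau)]=0.$$

Replacing $C_\tau$ by the ball changes this expectation by at most $C\sigma\epsilon$. For the ball, Taylor's formula and symmetry give the value

$$-\frac{\sigma^2}2\int\pi\operatorname{tr}(\Sigma\nabla^2\psi)+O(\sigma^3),\qquad\Sigma=E[\xi\xi^\top(1\{|\xi|\le r_\tau\}-\tau)].$$

Here $\operatorname{tr}\Sigma<0$. The integral is nonzero for some $\psi$. Otherwise the Fourier transform of $\pi$ would satisfy $(v^\top\Sigma v)\hat\pi(v)=0$ for all $v$, which is impossible since $\hat\pi$ is nonzero near the origin. Hence $\epsilon\ge c\sigma$. ∎

### C.5 Proof of Proposition 5

Fix $\epsilon>0$ and a compact set $Q\subset\Theta$ with $\pi(Q^c)\le\epsilon$. Put

$$A_\beta=\{y:Q\subset C_{1-\beta}(y)\}.$$

The preimage of $Q$ under $G(y,\cdot)$ is compact in the open unit ball. Therefore $m(A_\beta)\to1$ as $\beta\to0$.

For data in $A_\beta$, noncoverage requires $\theta\notin Q$. Conditioning first on the data and then on the parameter gives

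$$\beta\,m(A_\beta)=P\{\theta\notin C_{1-\beta}(Y),\ Y\in A_\beta\}\le\epsilon\,\sup_\theta P_\theta\{\theta\notin C_{1-\beta}(Y)\}.$$

The lower limit in Proposition 5 is thus at least $1/\epsilon$. Since $\epsilon$ is arbitrary, the limit is infinite. ∎
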